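# PORTFOLIO CHOICE WITH JUMPS AND MANY ASSETS: AN ASYMPTOTIC FORMULA FOR THE COST OF EVERY WEALTH DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

We ask what it costs to reach a given distribution of terminal wealth in the market of Aït-Sahalia, Cacho-Diaz and Hurd. We assume bounded jumps of finite variation, jump funds with bounded and nondegenerate coefficients, and optimal jump exposures that are bounded over all power utilities. Let $\theta$ be the largest Sharpe ratio available without jump risk, so that $\theta^2$ is of order $n$ in their economy with $n$ assets and dispersed expected returns. We express the cost as a one-dimensional integral built from the power utility solution. As $\theta\to\infty$, the relative error is $O(\theta^{-2}\log\theta)$, uniformly over all distributions on $[0,\infty)$. If the jump funds carry a risk premium, no complete market approximates these costs to a better order.

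**1. Introduction.** In a complete market, investors who care only about the distribution of terminal wealth share a simple budget constraint. The cost of a distribution is the integral of its quantile function against one fixed weight [see Dybvig (1988)]. Expected utility, rank-dependent utility and the probability of reaching a goal can then be optimized by the same method [see He and Zhou (2011)]. Jumps make the market incomplete, and different investors then use different state prices.[1]

Aït-Sahalia, Cacho-Diaz and Hurd (2009), henceforth ACH, split a market with jumps into a few funds that carry the jump risk and an orthogonal fund that has none. For power utility, the two parts can be optimized separately. When expected returns are dispersed, the squared Sharpe ratio $\theta^2$ of the orthogonal fund grows linearly in the number $n$ of assets, while the jump exposure stays bounded. Their separation relies on the homogeneity of power utility. What does this large economy offer to everyone else?

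We show that the power utility solution contains the answer. Let $G(p)$ be the certainty equivalent rate that the jump funds provide to an investor with relative risk aversion $1/p$, extended linearly to $p\le0$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Under the boundedness assumptions of Section 2, the least capital needed to reach a distribution $F$ is

$$\int_{\mathbb R}F^{-1}(\Phi(v-\theta))\,e^{-G(v/\theta)}\varphi(v)\,dv,\tag{1}$$

up to a factor $1+O(\theta^{-2}\log\theta)$ that is uniform in $F$. Without the exponential, (1) is the Black–Scholes cost. The jump funds discount each quantile at the rate of a different power utility investor.

It follows that every monotone, law-invariant problem for terminal wealth reduces to one complete market, up to a fee of order $(\log n)/n$ in the regime of ACH. We also show that this order cannot be improved, by any complete market, when the jump funds have a nonzero expected excess return.

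The intuition is that of a heat bath. The large Gaussian fund smooths any value function, so that over the range of a jump it looks like a power function. The exponent depends on the quantile at stake. It can be estimated from the return of the orthogonal fund, with variance of order $1/(\theta^2t)$ at time $t$. Integrating this variance produces the logarithm, as it does in universal coding [see Clarke and Barron (1990)].

Section 2 sets up the model and Section 3 states the results. Section 4 studies how the power utility solution depends on risk aversion. Sections 5 and 6 bound the cost from below and from above, and Section 7 shows that the error is of optimal order. Section 8 concludes.

---

[1] For general incomplete markets, Kramkov and Schachermayer (1999) characterize optimal wealth through a dual problem that depends on the utility function. Jouini and Kallal (2001) study cost-efficiency with finitely many states, and Bernard and Sturm (2022) characterize it in semimartingale markets by a minimax problem over pricing kernels. He and Zhou (2011) obtain a quantile formula in incomplete diffusion markets with deterministic coefficients, where one kernel serves all investors. Kallsen (2000) and Nutz (2012) solve the Lévy problem for power utility. Guasoni, Muhle-Karbe and Xing (2017) show that power utility portfolios are nearly optimal at long horizons for a fixed utility that is asymptotically a power; our estimate has a rate and is uniform over preferences. Anthropelos, Robertson and Spiliopoulos (2017) study markets in which hedging errors vanish, whereas here the jumps remain unhedgeable. Closest in spirit is the theorem of Mu, Pomatto, Strack and Tamuz (2021) that Rényi divergences, the analogues of $G$, govern the comparison of binary experiments in large samples. A binary experiment corresponds to a complete market.

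---

## 2. The portfolio selection model.

2.1. *Asset returns and the orthogonal decomposition.* The horizon is $1$ and prices are discounted. The $n$ risky assets have cumulative excess returns

$$\mathcal R_t=Rt+\sigma W_t+JY_t .$$

Here $W$ is a standard Brownian motion, $\Sigma=\sigma\sigma'$ is nonsingular, and $J$ is an $n\times m$ matrix of rank $m$. The independent Lévy process $Y$ is the sum of its jumps. Its Lévy measure $\nu$ has bounded support spanning $\mathbb R^m$, and $\int|z|\,\nu(dz)<\infty$. A *wealth process* is a nonnegative process of the form $X=X_0+\int\vartheta'd\mathcal R$, with $\vartheta$ predictable in the augmented filtration $(\mathcal F_t)$ of $(W,Y)$.

Define

$$\bar\Sigma=(J'\Sigma^{-1}J)^{-1},\quad \bar R=\bar\Sigma J'\Sigma^{-1}R,\quad R^\perp=R-J\bar R,\quad \theta^2=R^{\perp\prime}\Sigma^{-1}R^\perp .$$

The $m$ *jump funds* have returns $H=\bar\Sigma J'\Sigma^{-1}\mathcal R$, with drift $\bar R$, Brownian covariance $\bar\Sigma$ and jump part $Y$. Their expected excess return is $\mu=\bar R+\int z\,\nu(dz)$. The *orthogonal fund* has return $B=\theta^{-1}R^{\perp\prime}\Sigma^{-1}\mathcal R$. This is a Brownian motion with drift $\theta$ and unit variance, independent of $H$.

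The remainder $\mathcal R-JH-R^\perp B/\theta$ is a driftless Brownian motion independent of both. Hence every wealth process satisfies

$$dX=\alpha\,dB+\pi'dH+dN,$$

where $N$ is a continuous local martingale orthogonal to $B$ and $H$, and the amounts $\alpha$ and $\pi$ can be chosen separately. Since we project in the metric $\Sigma^{-1}$, the invariance assumption of ACH is not needed.

2.2. *Power utility.* Solvency confines the exposure $y=\pi/X_-$ to the set $\mathcal S=\{y:1+y'z\ge0\ \ \nu\text{-a.e.}\}$. Put

$$\Gamma(y,\beta)=y'\bar R-\frac{1-\beta}2\,y'\bar\Sigma y+\int\frac{(1+y'z)^\beta-1}{\beta}\,\nu(dz),$$

with a logarithm when $\beta=0$. The stochastic exponential $\mathcal E(y'H)_t$ has $\beta$th moment $e^{t\beta\Gamma(y,\beta)}$. For a relative risk tolerance $p>0$, let

$$G(p)=\max_{y\in\mathcal S}\Gamma(y,1-1/p),\tag{2}$$

and let $y(p)$ be the unique maximizer. This is the $m$-dimensional problem to which ACH reduce portfolio choice.

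ASSUMPTION 1 (*Bounded jump funds*). There is a constant $L$ such that $|\bar R|\le L$, $L^{-1}I\le\bar\Sigma\le LI$, and $|y(p)|\le L$ for all $p>0$.

The last condition is automatic when $\mathcal S$ is bounded. Throughout, $C$, $c$ and $\theta_0$ denote positive constants that depend only on $\nu$ and $L$, and hence not on $n$. We take $\theta\ge\theta_0$ and write

$$\eta=\theta^{-2}\log\theta .$$

We show in Section 4 that $g(p)=G(p)/p$ has a limit $g(0)$ as $p\downarrow0$. For $p\le0$ we set $g(p)=g(0)$ and $G(p)=g(0)p$.

2.3. *The cost of a distribution.* For a distribution function $F$ on $[0,\infty)$, define

$$\Pi(F)=\inf\{X_0:\ X\text{ is a wealth process and }P(X_1>x)\ge1-F(x)\text{ for all }x\}.$$

In an atomless complete market, the corresponding cost is

$$\Pi_h(F)=\int_0^1F^{-1}(s)h(s)\,ds,$$

where $h>0$ is the nonincreasing rearrangement of the pricing kernel.

## 3. Optimal portfolios in a large economy.

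3.1. *The cost formula.* Let $Z_t=\exp(-\theta B_t+\theta^2t/2)$ and

$$\xi=Z_1\,e^{-G(B_1/\theta)}.\tag{3}$$

Since $G$ is nondecreasing, $\xi$ is a decreasing function of $B_1$. The integral (1), which we denote by $\widehat\Pi(F)$, is therefore the cost of $F$ in a complete market with kernel $\xi$.

THEOREM 1. *Under Assumption 1, for $\theta\ge\theta_0$ and every distribution $F$ on $[0,\infty)$,*

$$e^{-C\eta}\,\widehat\Pi(F)\le\Pi(F)\le e^{C\eta}\,\widehat\Pi(F).$$

No moment or regularity condition is imposed on $F$, and $F$ may depend on $n$.

THEOREM 2. *Suppose that Assumption 1 holds, $|\mu|\ge1/L$ and $\theta\ge\theta_0$. If a nonincreasing function $h:(0,1)\to(0,\infty)$ and a number $\varepsilon\ge0$ satisfy*

$$e^{-\varepsilon}\Pi_h(F)\le\Pi(F)\le e^{\varepsilon}\Pi_h(F)\quad\text{for all }F,$$

*then $\varepsilon\ge c\eta$.*

3.2. *General preferences.* Take any objective that depends only on the law of $X_1$ and respects first-order stochastic dominance. Let $\mathcal V(x)$ be its supremum from capital $x>0$, and let $\widehat{\mathcal V}(x)$ be its supremum over laws with $\widehat\Pi(F)\le x$. Theorem 1, with a larger $C$, gives

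$$\widehat{\mathcal V}(xe^{-C\eta})\le\mathcal V(x)\le\widehat{\mathcal V}(xe^{C\eta}).$$

The constant is the same for all objectives.

For example, let $U$ be a strictly concave utility satisfying the Inada conditions. If $\kappa$ solves $E[\xi\,(U')^{-1}(\kappa\xi)]=x$, then $\widehat{\mathcal V}(x)$ is attained by the law of $(U')^{-1}(\kappa\xi)$. It is this law, and not the payoff itself, that the investor can afford after a proportional fee of order $\eta$.

The fee is small compared with the value of the jump funds. Fix $p>0$ and consider a goal to be met with probability $\Phi((1-p)\theta)$. By Theorem 1 and (12) below, access to the jump funds multiplies its cost by a factor that tends to $e^{-G(p)}$.

3.3. *The one-sector economy.* In the one-sector model of ACH, all assets have Brownian variance $v^2$ and correlation $\rho\in(0,1)$. Absorbing the common jump size into $\nu$, we have $J=\mathbf 1$ and

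$$\bar\Sigma=v^2\Big(\rho+\frac{1-\rho}n\Big),\qquad\theta^2=\frac{|R^\perp|^2}{v^2(1-\rho)} .$$

Fix the average drift $\bar R$. Assumption 1 holds uniformly in $n$ if jumps of both signs occur, since $\mathcal S$ is then bounded. It also holds if all jumps are negative and $\mu\ge0$, since $y(p)$ then lies in the bounded set $\mathcal S\cap[0,\infty)$. When $|R^\perp|^2$ is of order $n$, the error $\eta$ is of order $(\log n)/n$.

## 4. Sensitivity to risk aversion.

4.1. *The power utility deflators.* Fix $p>0$ and write $\gamma=1/p$ and $\hat y=y(p)$. Differentiate the objective in (2) along the segment from $\hat y$ to $y\in\mathcal S$. Monotone convergence gives

$$(y-\hat y)'(\bar R-\gamma\bar\Sigma\hat y)+\int(y-\hat y)'z\,(1+\hat y'z)^{-\gamma}\nu(dz)\le0.\tag{4}$$

The choice $y=0$ yields

$$\int_{\{\hat y'z\le-1/2\}}(1+\hat y'z)^{-\gamma}\,\nu(dz)\le C.\tag{5}$$

In particular $\mathcal E(\hat y'H)>0$, and we can define the Lévy process

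$$\Lambda^p_t=\gamma\log\mathcal E(\hat y'H)_t+(1-\gamma)G(p)t .$$

If a wealth process $X$ has current exposure $y$, Itô's formula shows that the relative drift of $XZe^{-\Lambda^p}$ is the left side of (4). This nonnegative process is therefore a supermartingale. This is the usual dual solution [see Kallsen (2000) and Nutz (2012)].

As $\beta\uparrow1$, $\Gamma(y,\beta)$ increases to $y'\mu$. Thus $G(\infty)=\sup_{\mathcal S}y'\mu\le C$, and $X_tZ_te^{-G(\infty)t}$ is also a supermartingale.

The exponential moments of $\Lambda^p$ are

$$E\,e^{(q-1)\Lambda_t^p}=e^{t(q-1)D_p(q)},\qquad D_p(q)=\gamma\,\Gamma\big(\hat y,\gamma(q-1)\big)+(1-\gamma)G(p).\tag{6}$$

Apply Hölder's inequality (reversed for $q<1$, and Jensen's for $q=1$) to $E[\mathcal E(y(q)'H)_1e^{-\Lambda_1^p}]\le1$. Together with (2), it gives

$$\Gamma(\hat y,1-1/q)\le G(q)\le D_p(q),\qquad q>0,\tag{7}$$

with equality throughout at $q=p$.

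4.2. *Uniform estimates.* The following bounds hold whether or not the solvency constraint binds.

LEMMA 1. *There is $p_0\in(0,1)$, depending only on $\nu$ and $L$, such that the following hold with $\delta=p_0/4$.*

(a) *The functions $a(p)=y(p)/p$ and $g(p)$ are real-analytic on $[0,p_0]$. There, $|a(p)'z|\le1/(2p_0)$ on the support of $\nu$.*

(b) *The function $G$ has a Lipschitz derivative on $\mathbb R$. Moreover $0\le G'(p)\le C(1+p^+)^{-2}$, and $|G''(p)|\le C(1+p^+)^{-3}$ almost everywhere.*

(c) *If $p>0$ and $|q-p|\le\delta(1+p)$, then*

$$|D_p(q)-G(p)|\le\frac C{1+p},\qquad D_p(q)\le G(q)+\frac{C(q-p)^2}{(1+p)^3}.$$

PROOF. Let $U_p(x)=\int_0^x(1+ps)^{-1/p}ds$, with integrand $e^{-s}$ when $p=0$. Substituting $y=pa$ in (2) gives

$$g(p)=\max_a\Big\{a'\bar R-\tfrac12a'\bar\Sigma a+\int U_p(a'z)\,\nu(dz)\Big\}.\tag{8}$$

At $p=0$ the objective has Hessian at most $-\bar\Sigma$, and so has a unique maximizer $a(0)$. It is analytic in $(a,p)$ near $(a(0),0)$. The implicit function theorem and concavity give (a). Since $(\bar R,\bar\Sigma)$ ranges over a compact set, $p_0$ and the bounds on derivatives are uniform. This also proves the bounds in (b) on $(-\infty,p_0]$. Monotonicity holds because $\Gamma$ increases in $\beta$ and $g(0)\ge0$.

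Next write $\Gamma_p(\beta)=\Gamma(y(p),\beta)$ and $\ell=\log(1+y(p)'z)$. The $k$th derivative in $\beta$ of the jump integrand is $\int_0^\ell s^ke^{\beta s}ds$.

Let $p\ge p_0/2$, $|\beta-(1-\gamma)|\le1/2$ and $k\le2$. In absolute value, this derivative is at most $C|z|$ if $\ell\ge-\log2$, and at most $Ce^{-\gamma\ell}$ otherwise. By (5), $\Gamma_p'$ and $\Gamma_p''$ are bounded on this range.

The two outer functions in (7) therefore have the common derivative $\Gamma_p'(1-\gamma)/p^2$ at $q=p$, and second derivatives $O(p^{-3})$ for $|q-p|\le cp$. So $G'(p)$ exists, is $O(p^{-2})$, and satisfies

$$|G(q)-G(p)-G'(p)(q-p)|\le Cp^{-3}(q-p)^2$$

for such $q$. Exchanging $p$ and $q$ and adding completes the proof of (b).

For (c), note that $D_p'=p^{-2}\Gamma_p'$ and $D_p''=p^{-3}\Gamma_p''$, evaluated at $\beta=(q-1)/p$. If $p\ge p_0$, then $|q-p|\le p/2$ and the preceding bounds apply. If $p\le p_0$, then $|y(p)|\le Cp$, $|\ell|\le Cp|z|$ and $|\beta\ell|\le C$, so that $\Gamma_p'=O(p^2)$ and $\Gamma_p''=O(p^3)$. In both cases $|D_p'|\le C(1+p)^{-2}$ and $|D_p''|\le C(1+p)^{-3}$. By (7), $D_p$ is tangent to $G$ at $p$, and (c) follows from Taylor's formula. $\square$

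## 5. A lower bound on the cost.

5.1. *A deflator that estimates risk aversion.* Let $A$ be a large constant, to be fixed below, and choose $t_0=2^{-i_0}\in[A\eta,2A\eta)$. For $1\le i\le i_0$ put

$$p_i=\max\big\{2^iB_{2^{-i}}/\theta,\ 1/\theta\big\}.$$

Let $\Lambda_t=G(\infty)t$ on $[0,t_0]$, and let $\Lambda$ have the increments of $\Lambda^{p_i}$ on $(2^{-i},2^{-i+1}]$. Note that $\Lambda_1$ depends only on $H$ and on the path of $B$ up to time $1/2$.

By Section 4.1, $XZe^{-\Lambda}$ is a supermartingale for every wealth process $X$. Set

$$\zeta=Z_1\exp\big(-\min\{\Lambda_1,2\log\theta\}\big)\le Z_1e^{-\Lambda_1}+\theta^{-2}Z_1 .$$

Since $E[Z_1X_1]\le e^{G(\infty)}X_0$, we have

$$E[\zeta X_1]\le(1+C\theta^{-2})X_0.\tag{9}$$

We will show that, for every $b\in\mathbb R$ and every event $\mathcal A$,

$$P(\mathcal A)\ge\Phi(\theta-b)\quad\Longrightarrow\quad E[\zeta;\mathcal A]\ge(1-C\eta)\int_b^\infty e^{-G(v/\theta)}\varphi(v)\,dv.\tag{10}$$

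This gives the first inequality of Theorem 1. Indeed, suppose that $X_1$ dominates $F$. Apply (10) to $\mathcal A=\{X_1>x\}$ with $b=\theta+\Phi^{-1}(F(x))$, passing to the limit if $b$ is infinite. Integrating over $x>0$ yields $E[\zeta X_1]\ge(1-C\eta)\widehat\Pi(F)$, and (9) applies.

5.2. *A Gaussian shift.* Fix $b$ and put $p=b^+/\theta$. Let $Q$ have density $Z_1$, and let $E_b$ denote expectation under $Q_b=Q(\cdot\mid B_1>b)$. Under $Q$, the process $B$ is a standard Brownian motion. Under $Q_b$, the process $H$ keeps its law and is independent of $B$, and

$$Q_b(|B_1-\theta p|>s)\le2e^{-s^2/2},\qquad s\ge0.\tag{11}$$

Since $G$ is Lipschitz, the number $\Delta=E_b[G(B_1/\theta)-G(p)]$ is $O(1/\theta)$. Expanding the exponential gives, uniformly in $b$,

$$\int_b^\infty e^{-G(v/\theta)}\varphi(v)\,dv=e^{-G(p)}\Phi(-b)\big(1-\Delta+O(\theta^{-2})\big).\tag{12}$$

Write $\zeta=\kappa e^{-V-\lambda}$, where

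$$\kappa=e^{-\theta b+\theta^2/2-G(p)},\quad V=\theta(B_1-b),\quad\lambda=\min\{\Lambda_1,2\log\theta\}-G(p).$$

Let $j(v)=(1-e^{-v})^+$. Then $e^{-v}1_{\mathcal A}\ge1_{\mathcal A}-j(v)$, and $1_{\{v>0\}}-j(v)=j'(v)$ for $v\neq0$. Since $P(\mathcal A)\ge P(V>0)$,

$$\kappa^{-1}E[\zeta;\mathcal A]\ge E\,j'(V)-E[j(V+\lambda)-j(V)].$$

Condition on $H$ and $(B_t)_{t\le1/2}$. Then $\lambda$ is fixed and $V$ is Gaussian with variance $\theta^2/2$. Write $j(V+\lambda)-j(V)=\int_0^\lambda j'(V+s)\,ds$ and shift the Gaussian density by $s$. We obtain $E[j(V+\lambda)-j(V)]=E[j'(V)I]$, where

$$I=\int_0^\lambda e^{(q-1)s-s^2/\theta^2}ds,\qquad q=\frac{2(B_1-B_{1/2})}\theta .$$

Since $\kappa j'(V)=e^{-G(p)}Z_11_{\{B_1>b\}}$, it follows that

$$E[\zeta;\mathcal A]\ge e^{-G(p)}\Phi(-b)(1-E_bI).$$

In view of (12), it remains to prove that

$$E_bI\le\Delta+C\eta.\tag{13}$$

5.3. *The estimation error.* Under $Q_b$, the variable $B_t/t-B_1$ is centered Gaussian with variance $(1-t)/t$, and $\theta q-B_1$ is standard Gaussian. Both are independent of $B_1$. With (11), this gives

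$$E_b(q-p)^2\le C\theta^{-2},\qquad E_b(p_i-p)^2\le C2^i\theta^{-2}.\tag{14}$$

Let $\Omega_0$ be the event that $q$ and all the $p_i$ lie within $\delta(1+p)/8$ of $p$. The same Gaussian bounds give

$$Q_b(\Omega_0^c)\le C\sum_{i\le i_0}e^{-c(1+p)^2\theta^22^{-i}}\le C\theta^{-cA(1+p)^2},$$

where $c$ does not depend on $A$.

Since $\lambda\le2\log\theta$, we have $I\le2\theta^{2|q-1|}\log\theta$. Also $E_b\theta^{4|q-1|}\le C\theta^{4(1+p)}$. By the Cauchy–Schwarz inequality, we can fix $A$ so large that

$$E_b\big[I^++|G(q)-G(p)|;\ \Omega_0^c\big]\le C\theta^{-2}.\tag{15}$$

Now work on $\Omega_0$, conditionally on the whole path of $B$. As $I$ increases with $\lambda$, we may replace $\lambda$ by $\tilde\lambda=\Lambda_1-G(p)$. This gives

$$I\le\int_0^{\tilde\lambda}e^{(q-1)s}ds+\theta^{-2}\int_{-\infty}^0s^2e^{(q-1)s}1_{\{\tilde\lambda<s\}}\,ds.\tag{16}$$

If $|r-p|\le\delta(1+p)/2$, then $|r-p_i|\le\delta(1+p_i)$ for every $i$. By (6), $E_b[e^{(r-1)\tilde\lambda}\mid B]=e^{(r-1)d(r)}$, where

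$$d(r)=t_0\big(G(\infty)-G(p)\big)+\sum_{i\le i_0}2^{-i}\big(D_{p_i}(r)-G(p)\big).$$

Lemma 1 gives $|d(r)|\le C/(1+p)$, so these exponential moments are at most $C$.

To bound the second term of (16), take $r=q-\delta/4$. For $s\le0$ we have $Q_b(\tilde\lambda<s\mid B)\le Ce^{(1-r)s}$. This is Markov's inequality if $r<1$, and is trivial otherwise. The second term therefore has conditional expectation at most $C\theta^{-2}\int_{-\infty}^0s^2e^{\delta s/4}ds\le C\theta^{-2}$.

The first term has conditional expectation $\int_0^{d(q)}e^{(q-1)s}ds$. By Lemma 1,

$$d(q)\le\bar d:=G(q)-G(p)+\frac{CS}{1+p},\qquad S=t_0+\sum_{i\le i_0}2^{-i}\frac{(q-p_i)^2}{(1+p)^2}.$$

On $\Omega_0$ we have $S\le1$, $|q-1|\le2(1+p)$ and $|G(q)-G(p)|\le C|q-p|/(1+p)^2$. Thus $|(q-1)\bar d|\le C$, and

$$\int_0^{d(q)}e^{(q-1)s}ds\le\bar d+C(1+p)\bar d^{\,2}\le G(q)-G(p)+C\big((q-p)^2+S\big).$$

By (14), $E_bS\le t_0+Ci_0\theta^{-2}\le C\eta$. Combining these bounds with (15),

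$$E_bI\le E_b[G(q)-G(p)]+C\eta .$$

Finally, $q-B_1/\theta$ is centered, is independent of $B_1$ and has variance $\theta^{-2}$. Since $G'$ is Lipschitz, $E_bG(q)\le E_bG(B_1/\theta)+C\theta^{-2}$. This proves (13), and with it the lower bound.

## 6. Portfolios that attain the bound.

We first reach a single goal with a prescribed probability. Without jumps, this is the problem of Kulldorff (1993) and of Föllmer and Leukert (1999). We then combine goals to obtain any distribution.

6.1. *An approximate value function.* Let $\tau\in[\eta,1]$ be the remaining time and put $\varsigma=\theta\sqrt\tau$. Thus $\varsigma^2\ge\log\theta$ is large. For $w\in\mathbb R$, write $p=w/\varsigma^2$ and define

$$k(\tau,w)=\varsigma^{-1}\varphi(w/\varsigma)e^{-\tau G(p)},\qquad x(\tau,w)=\int_w^\infty k(\tau,\tilde w)\,d\tilde w .$$

Our candidate for the probability of reaching wealth $1$ is the function $u$ given by

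$$u\big(\tau,x(\tau,w)\big)=\Phi(\varsigma-w/\varsigma).$$

It is defined for $0<x<x(\tau,-\infty)$. Jensen's inequality and the bound $G(p)\le g(0)p+Cp^2$ show that

$$x(\tau,-\infty)\ge e^{-C/\theta^2}.\tag{17}$$

Differentiation gives

$$k_w=-\Big(p+\frac{G'(p)}{\theta^2}\Big)k,\qquad u_x=e^{w-\varsigma^2/2+\tau G(p)},\qquad T:=-\frac{u_x}{u_{xx}}=\frac k{1+G'(p)/\theta^2}.\tag{18}$$

In particular, $u$ is increasing and concave in $x$.

Let $\chi=g-G'/2$, which is bounded and Lipschitz by Lemma 1. In the integrals below, $p$ varies with the variable of integration. Differentiating $x=\int_{w/\varsigma}^\infty\varphi(v)e^{-\tau G(v/\varsigma)}dv$ at fixed $w$ gives $x_\tau=\frac12\theta^2pk-\int_w^\infty p\chi k$. Also $\partial_\tau\Phi(\varsigma-w/\varsigma)=\frac12\theta^2(1+p)ku_x$. Hence

$$\frac{u_\tau}{u_x}=\frac{\theta^2k}2+\int_w^\infty p\chi k\le\frac{\theta^2k}2+k\chi(p)+\frac{Cx}{\varsigma^2}.\tag{19}$$

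The inequality follows from the identity $k\chi=\int_w^\infty[(p+G'/\theta^2)\chi-\chi'/\varsigma^2]\,k$.

The amount $\alpha=\theta T$ in the orthogonal fund contributes $\frac12\theta^2Tu_x\ge\frac12k(\theta^2-G'(p))u_x$ to the drift of $u$. The amount $\pi$ in the jump funds contributes

$$\mathcal H(\pi)=\pi'\bar R\,u_x+\tfrac12\pi'\bar\Sigma\pi\,u_{xx}+\int[u(\tau,x+\pi'z)-u(\tau,x)]\,\nu(dz).$$

By (19), the total drift satisfies

$$-u_\tau+\tfrac12\theta^2Tu_x+\mathcal H(\pi)\ge\mathcal H(\pi)-\big(kg(p)+Cx/\varsigma^2\big)u_x.\tag{20}$$

6.2. *The jump exposure.* The right position is that of a power utility investor with risk tolerance close to $p^+$.

LEMMA 2. *At each $(\tau,x)$ there is an amount $\pi$ that keeps post-jump wealth in the domain of $u$ and satisfies $\mathcal H(\pi)\ge(kg(p)-Cx/\varsigma^2)u_x$.*

PROOF. We compare risk tolerances as in Pratt (1964). Let $T_0>0$, $r\ge0$ and $\pi=T_0a(r)$. Suppose that

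$$T(x+s)\ge T_0+rs\tag{21}$$

for all $s$ between $0$ and $\pi'z$, for $\nu$-almost every $z$. Integrating $-u_{xx}/u_x=1/T$ twice gives $u(x+s)-u(x)\ge u_x(x)T_0U_r(s/T_0)$ for either sign of $s$. Also $u_{xx}\ge-u_x/T_0$ at $x$. By (8),

$$\mathcal H(\pi)\ge T_0\,g(r)\,u_x.\tag{22}$$

*Case 1: $p\ge p_0$.* By (18), $k=\int_w^\infty(p+G'/\theta^2)k$. The function $s\mapsto k(\tau,w+s)e^{ps}$ is nonincreasing on $s\ge0$, so the mean of $s$ under the weight $k(\tau,w+s)$ is at most $1/p$. Whenever $p>0$, we therefore have

$$p\le\frac kx\le p+\frac1{p\varsigma^2}+\frac C{\theta^2}.\tag{23}$$

Take $r=p(1-C_1/\varsigma^2)$ and $T_0=rx$, so that $\pi=xy(r)$. Post-jump wealth lies in $(0,Cx]$. Since $-\partial_w\log x=k/x$, the first inequality in (23) shows that each $\tilde x\in(0,Cx]$ equals $x(\tau,\tilde w)$ for some $\tilde w\ge w-C$. For $C_1$ large, (18) and (23) then give $T(\tilde x)\ge r\tilde x$, which is (21).

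By (22) and Lemma 1(b), $\mathcal H(\pi)/u_x\ge xG(r)\ge xG(p)-Cx/\varsigma^2$. By (23), $kg(p)\le xG(p)+Cx/\varsigma^2$. This settles the first case.

For the remaining cases, write $p^-=\max(-p,0)$ and note that

$$kp^-\le Cx/\varsigma^2.\tag{24}$$

Indeed, if $p<0$ then $x\ge e^{-G(\infty)}/2$, while $kp^-=\varsigma^{-2}|v|\varphi(v)e^{\tau g(0)|v|/\varsigma}$ with $v=w/\varsigma$.

*Case 2: $|p|\le p_0$.* Here $k\le Cx$, since $k_w\ge-Ck$ on $[w,w+1]$. As functions of wealth, $k$ and $w$ have derivatives $p+G'/\theta^2$ and $-1/k$. Move wealth from $x$ to $x+s$, where $|s|\le k/(2p_0)$. As long as the running value of $k$ exceeds a quarter of its initial value, $w$ moves by at most $2/p_0$. The running value is then $k+ps+O(k/\varsigma^2)\ge k/3$. By continuity this holds on the whole range of $s$, which thus stays in the domain, and

$$T(x+s)\ge k+ps-C_2k/\varsigma^2 .$$

By Lemma 1(a), condition (21) holds with $r=p^+$ and $T_0=k(1-p^-/(2p_0)-C_2/\varsigma^2)$. Since $g(p^+)=g(p)$, the claim follows from (22) and (24).

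*Case 3: $p<-p_0$.* Take $\pi=0$, and use $kg(p)\le Ckp^-$ together with (24). $\square$

6.3. *Reaching one goal.* By (20) and Lemma 2, there is a constant $C_3$ such that, at every point, some portfolio makes the drift of $u$ strictly greater than $-C_3xu_x/(\theta^2\tau)$. Put $t_1=1-\eta$ and

$$f(\tau)=\frac{C_3}{\theta^2}\log\frac\tau\eta+(G(\infty)+1)\eta,\qquad\tilde u(t,X)=u\big(1-t,Xe^{-f(1-t)}\big).$$

Then $f(1)\le C\eta$. By (17), $\tilde u$ is defined for all $t\le t_1$ and $0<X\le1$. At each such point, some portfolio gives $\tilde u$ a strictly positive drift.

Fix $b\in\mathbb R$ and start with capital $X_0=e^{f(1)+\eta}x(1,\theta b)$. If $X_0\ge1$, hold cash. Otherwise $\epsilon=\tilde u(0,X_0)-\Phi(\theta-b)$ is positive, and we consider the compact region $\{t\le t_1,\ X\le1,\ \tilde u\ge\epsilon\}$.

For fixed portfolio weights the drift is continuous in $(t,X)$, so weights chosen at one point also work nearby. The drift is concave in the weights. A partition of unity therefore yields a Lipschitz feedback rule with nonnegative drift on the region. Follow this rule until $X\ge1$, or $\tilde u\le\epsilon$, or $t=t_1$. The stopped process $\tilde u(t,X_t)$ is a bounded submartingale.

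In the first two cases, hold cash from then on. In the third, write $X_{t_1}=e^{f(\eta)}x(\eta,w)$. This is at least $\Phi(-w/\varsigma)$, the Black–Scholes price of the digital option on $\{\theta(B_1-B_{t_1})>w\}$. That option pays with conditional probability $\Phi(\varsigma-w/\varsigma)=\tilde u$.

In each case the conditional probability of success is at least $\tilde u-\epsilon$. We have thus found an event $\mathcal A$ with $P(\mathcal A)\ge\Phi(\theta-b)$ such that

$$E\Big[\frac{Z_1}{Z_{t_1}}1_{\mathcal A}\ \Big|\ \mathcal F_{t_1}\Big]\le X_{t_1},\qquad X_0\le e^{C\eta}\int_b^\infty e^{-G(v/\theta)}\varphi(v)\,dv.\tag{25}$$

By (17), cash achieves the same for $b=-\infty$.

6.4. *Reaching a distribution.* We use two classical results. First, the superhedging cost of a nonnegative claim is the supremum of its expectations under equivalent local martingale measures [see Delbaen and Schachermayer (1994)]. Such measures exist here because $\Sigma$ is nonsingular. Superhedging costs are consequently countably subadditive.

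Second, suppose that finite nonnegative variables satisfy $E\min(M,l)\ge E\min(\tilde X,l)$ for all $l$. Then they can be coupled so that $E[\tilde X\mid M]\le M$. For bounded variables this is the theorem of Strassen (1965). The general case follows by truncating both variables, taking a weak limit of the couplings and applying Fatou's lemma.

Let $\widehat\Pi(F)<\infty$. Rounding outcomes up to $\{0\}\cup\{e^{i\eta}:i\in\mathbb Z\}$ multiplies $\widehat\Pi$ by at most $e^\eta$, so we may assume that $F$ is carried by this set. For each $x>0$, let $\mathcal A_x$ be the event of Section 6.3 with $\Phi(\theta-b)=1-F(x)$, or the empty set if $F(x)=1$. Only countably many events occur. Put $M=\int_0^\infty1_{\mathcal A_x}dx$.

By (25) and subadditivity, capital $e^{C\eta}\widehat\Pi(F)$ suffices to obtain

$$X_{t_1}\ge E[(Z_1/Z_{t_1})M\mid\mathcal F_{t_1}].$$

In particular $M$ is finite. Moreover,

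$$E\min(M,l)\ge\int_0^lP(\mathcal A_x)\,dx\ge\int_0^l(1-F(x))\,dx .$$

On an extension of the probability space there is therefore a variable $\tilde X$ with law $F$ and $E[\tilde X\mid\mathcal F_1]\le M$.

The extension is not needed for trading. Conditionally on $\mathcal F_{t_1}$, replace $\tilde X$ by the nondecreasing function of $B_1-B_{t_1}$ that has the same conditional law. The new payoff has law $F$ and can be replicated on $[t_1,1]$ with the orthogonal fund. Since $Z_1/Z_{t_1}$ decreases in $B_1-B_{t_1}$, the rearrangement inequality bounds its price by $E[(Z_1/Z_{t_1})\tilde X\mid\mathcal F_{t_1}]\le X_{t_1}$. This completes the proof of Theorem 1.

## 7. The size of the remaining incompleteness.

In a complete market, a group of investors gains nothing from sharing risk privately. We prove Theorem 2 by showing that a group of power utility investors gains an amount of order $\eta$ here.

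7.1. *Different investors hold different risks.* We first show that $a(p)$ is not constant on $[0,p_0]$. Suppose that it equals $a$. Then $a\ne0$, because $\mu\ne0$. The first-order condition in (8) shows that

$$\Psi(p)=\int a'z\,(1+pa'z)^{-1/p}\,\nu(dz)$$

is constant on $[0,p_0]$. This function is holomorphic near $0$ and in the upper half-plane, so it is constant there too. By dominated convergence, $\Psi(is)\to\int a'z\,\nu(dz)$ as $s\to\infty$. But $\Psi(0)=\int a'z\,e^{-a'z}\nu(dz)$ is strictly smaller, because the support of $\nu$ spans $\mathbb R^m$. This is a contradiction.

By analyticity, there is a compact interval $\mathcal P\subset(0,p_0)$ on which

$$|a(p)-a(q)|\ge c|p-q|.\tag{26}$$

The admissible pairs $(\bar R,\bar\Sigma)$ lie in a compact set on which $\mu\ne0$, and the derivative of $a$ depends continuously on them. Finitely many intervals therefore suffice, and the constants below are uniform. Let $\mathcal P'$ be the middle third of $\mathcal P$.

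7.2. *The gain from pooling.* Put $\Theta(p)=G(p)+p\theta^2/2$ and $l(t)=\theta^{-2}\log(1+\theta^2t)$. For a small constant $\kappa\in(0,1]$, define

$$\omega(t,p)=\exp\big\{(1-p)[t\Theta(p)+\kappa l(t)1_{\mathcal P'}(p)]\big\},$$

$$V(t,s)=-\int_{\mathcal P}\omega(t,p)\frac{s^{1-p}}{1-p}\,dp,\qquad U(t,x)=\inf_{s>0}\{V(t,s)+sx\}.$$

At the minimizing $s$, let $x_p=\omega(t,p)s^{-p}$. Then

$$x=\int_{\mathcal P}x_p\,dp,\quad U_x=s,\quad T:=-\frac{U_x}{U_{xx}}=\int_{\mathcal P}px_p\,dp,\quad U_t=-s\int_{\mathcal P}x_p[\Theta+\kappa l'1_{\mathcal P'}]\,dp .$$

Invest $\alpha=\theta T$ and $\pi=\int_{\mathcal P}x_py(p)\,dp$. Moving the infimum that defines $U$ inside the integral over $p$ gives

$$U(t,x+\pi'z)-U(t,x)\ge s\int_{\mathcal P}x_p\frac{(1+y(p)'z)^{1-1/p}-1}{1-1/p}\,dp .$$

Let $\varpi$ be the probability measure on $\mathcal P$ with density $px_p/T$. By (2), the drift of $U(t,X_t)$, divided by $s$, is at least

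$$\frac12\Big(\int_{\mathcal P}px_p\,a(p)'\bar\Sigma a(p)\,dp-\frac{\pi'\bar\Sigma\pi}T\Big)-\kappa l'(t)\int_{\mathcal P'}x_p\,dp .$$

The expression in parentheses is $T$ times the total variance of $\bar\Sigma^{1/2}a$ under $\varpi$. By (26), the drift is at least

$$sT\Big(c\operatorname{Var}_\varpi(p)-\frac{C\kappa\,\varpi(\mathcal P')}{1+\theta^2t}\Big).\tag{27}$$

Up to a factor between two positive constants, the density of $\varpi$ is proportional to $\exp(bp-\theta^2tp^2/2)$ for some $b$. Let $p_*$ maximize this exponent on $\mathcal P$, and let $A$ be the absolute value of its slope there. At $p\in\mathcal P$, the exponent is below its maximum by

$$A|p-p_*|+\tfrac12\theta^2t(p-p_*)^2 .$$

The density is therefore at most $C(1+A+\theta\sqrt t)$. A density bounded by $K$ has variance at least $1/(12K^2)$, so

$$\operatorname{Var}_\varpi(p)\ge\frac c{(1+A)^2(1+\theta^2t)} .$$

If $A>0$, then $p_*$ is an endpoint. Comparing $\mathcal P'$ with the third of $\mathcal P$ that contains $p_*$ gives $\varpi(\mathcal P')\le Ce^{-cA}$. In all cases, then, $\varpi(\mathcal P')\le C(1+A)^{-2}$. We can thus fix $\kappa$, independently of $\theta$, so that (27) is nonnegative.

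The portfolio weights are smooth and bounded, and jumps change wealth by at most one half. Wealth is therefore well defined, and $\sup_tX_t$ and $\sup_tX_t^{-1}$ have all moments. Since $|U|$ is bounded by powers of $x$ and $1/x$, the process $U(t,X_t)$ is a submartingale. Start from $X_0=|\mathcal P|$, which corresponds to $s=1$. Then

$$E\,U(1,X_1)\ge V(0,1)+|\mathcal P|.\tag{28}$$

7.3. *Comparison with a complete market.* Let $h$ and $\varepsilon$ be as in Theorem 2. We claim that

$$M_p:=\int_0^1h^{1-p}\ge e^{-(1-p)(\Theta(p)+\varepsilon)},\qquad p\in\mathcal P.\tag{29}$$

We may assume that $M_p<\infty$. The law with quantile function $h^{-p}$ has $\Pi_h=M_p$, and hence $\Pi\le e^\varepsilon M_p$. For risk aversion $1/p$, its certainty equivalent is $M_p^{p/(p-1)}$. The reverse Hölder inequality, applied with the deflator $Ze^{-\Lambda^p}$, shows that capital $x$ yields a certainty equivalent of at most $xe^{\Theta(p)}$. Thus $M_p^{p/(p-1)}\le e^{\Theta(p)+\varepsilon}M_p$, which is (29).

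Now let $F$ be the law of $X_1$ in (28), so that $\Pi_h(F)\le e^\varepsilon|\mathcal P|$. Integrate the inequality $U(1,F^{-1})\le V(1,h)+hF^{-1}$ over $(0,1)$. By (29) and $e^x\ge1+x$,

$$\begin{aligned}E\,U(1,X_1)&\le-\int_{\mathcal P}\frac{\exp\{(1-p)[\kappa l(1)1_{\mathcal P'}-\varepsilon]\}}{1-p}\,dp+e^\varepsilon|\mathcal P|\\&\le V(0,1)+|\mathcal P|\big(e^\varepsilon+\varepsilon-\kappa l(1)/3\big).\end{aligned}$$

Comparison with (28) gives $e^\varepsilon-1+\varepsilon\ge\kappa l(1)/3\ge2\kappa\eta/3$. Hence $\varepsilon\ge c\eta$, which proves Theorem 2.

**8. Conclusions.** Under Assumption 1, a market with jumps and a large orthogonal Sharpe ratio prices wealth distributions almost as a complete market does. The kernel (3) of that market is obtained by solving the low-dimensional problem of ACH for every level of risk aversion. When the jump funds earn a premium, the distance to the nearest complete market, measured by the largest relative error in the cost of a distribution, has exact order $\theta^{-2}\log\theta$.

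Three questions remain open.

1. We have treated terminal wealth only. Preferences over consumption paths depend on more than one marginal distribution.
2. Bounded jumps and bounded exposures are used to obtain uniformity in the extreme quantiles. We do not know what replaces Theorem 1 without them.
3. The function $G$ also makes sense for jump funds with stochastic volatility or self-exciting jumps. Our proofs use independent increments and do not cover those models.

## REFERENCES

Aït-Sahalia, Y., Cacho-Diaz, J. and Hurd, T. R. (2009). Portfolio choice with jumps: A closed-form solution. *Ann. Appl. Probab.* **19** 556–584.

Anthropelos, M., Robertson, S. and Spiliopoulos, K. (2017). The pricing of contingent claims and optimal positions in asymptotically complete markets. *Ann. Appl. Probab.* **27** 1778–1830.

Bernard, C. and Sturm, S. (2022). Cost-efficiency in incomplete markets. Preprint, arXiv:2206.12511, revised 2026.

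Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* **36** 453–471.

Delbaen, F. and Schachermayer, W. (1994). A general version of the fundamental theorem of asset pricing. *Math. Ann.* **300** 463–520.

Dybvig, P. H. (1988). Distributional analysis of portfolio choice. *Journal of Business* **61** 369–393.

Föllmer, H. and Leukert, P. (1999). Quantile hedging. *Finance Stoch.* **3** 251–273.

Guasoni, P., Muhle-Karbe, J. and Xing, H. (2017). Robust portfolios and weak incentives in long-run investments. *Math. Finance* **27** 3–37.

He, X. D. and Zhou, X. Y. (2011). Portfolio choice via quantiles. *Math. Finance* **21** 203–231.

Jouini, E. and Kallal, H. (2001). Efficient trading strategies in the presence of market frictions. *Review of Financial Studies* **14** 343–369.

Kallsen, J. (2000). Optimal portfolios for exponential Lévy processes. *Math. Methods Oper. Res.* **51** 357–374.

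Kramkov, D. and Schachermayer, W. (1999). The asymptotic elasticity of utility functions and optimal investment in incomplete markets. *Ann. Appl. Probab.* **9** 904–950.

Kulldorff, M. (1993). Optimal control of favorable games with a time limit. *SIAM J. Control Optim.* **31** 52–69.

Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* **89** 475–506.

Nutz, M. (2012). Power utility maximization in constrained exponential Lévy models. *Math. Finance* **22** 690–709.

Pratt, J. W. (1964). Risk aversion in the small and in the large. *Econometrica* **32** 122–136.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36** 423–439.
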